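\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,booktabs,algorithmic,algorithm,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\ \Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Basis-Free Near-Optimal Group Selection\\via the Group-Averaged Double Commutator}
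\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group selection asks for the group of order $M$, acting regularly on $M$ coordinates, that comes closest to commuting with a covariance matrix $R$. Thornton's double-commutator eigenvalue problem solves a restricted relaxation: it finds the best single matrix in the span of a supplied basis, and its certificate applies only to that span. We remove both the basis and the relaxation. For every fixed $r$ and $\eps>0$, a deterministic polynomial-time algorithm returns a group, together with a lower bound valid for every regular subgroup of $S_M$, Abelian or not. If $R$ is a covariance of rank $r$ plus white noise, and in particular if it is the sample covariance of $r$ snapshots, the residual of the returned group is within a factor $1+\eps$ of the global optimum. For an arbitrary covariance the bound gains an additive term of at most $3\Tr R/(2\sqrt r)$. No spectral gap, genericity, or approximate symmetry is assumed. Unless $\mathrm{P}=\mathrm{NP}$, neither loss can be removed: the problem has no fully polynomial approximation scheme even for one snapshot, and no polynomial-time approximation scheme when the rank is unrestricted. The algorithm is stable under noise and also fits cyclic, dihedral, and wreath-product models in unknown coordinates.
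\end{abstract}

\medskip\noindent\textbf{Index Terms}: Group selection, double commutator, algebraic diversity, approximation scheme, spiked covariance, Cayley graphs, computational complexity.

\section{Introduction}

In the algebraic diversity framework~\cite{ad,framework}, a covariance is estimated from an observation $x\in\C^M$ by averaging $xx^*$ over a permutation group $G\le S_M$. The averaging map is the Reynolds projection
\begin{equation}\label{eq:reynolds}
\cP_G(X)=\frac1{|G|}\sum_{g\in G}P_gXP_g^*,
\end{equation}
where $P_g$ is the permutation matrix of $g$. The estimate is unbiased exactly when the covariance $R$ commutes with every $P_g$. Thornton~\cite{dc} therefore asks for the group of order $M$ whose Cayley graph best commutes with $R$. The vertices of that graph are the $M$ coordinates, so the group is \emph{regular}: it is transitive and has order $M$.

\begin{problem}[Group Selection]\label{prob}
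Given a Hermitian $R\in\C^{M\times M}$, find a regular subgroup $G\le S_M$ minimizing the residual $\Delta(G,R)\ge0$ defined by
\begin{equation}\label{eq:delta}
\Delta(G,R)^2=\frac1{2|G|}\sum_{g\in G}\Tr\bigl(P_g^*[R,[R,P_g]]\bigr).
\end{equation}
The minimum is denoted by $\Dmin(R)$.
\end{problem}

Up to a factor independent of $G$, \eqref{eq:delta} is the Rayleigh quotient of~\cite{dc} averaged over the group. The formulation in~\cite{dc} does not specify the connection set of the Cayley graph. Lemma~\ref{lem:basic} shows that averaging its squared objective over all connection sets gives exactly Problem~\ref{prob}, and that $\Delta(G,R)$ is the norm of the bias of the estimator.

\subsection{The Complexity Landscape}

The cyclic groups alone give at least $(M-2)!$ candidates. The Polynomial-Time Reduction Theorem of~\cite{dc} avoids this search by fixing $d$ matrices and minimizing $\|[A,R]\|_F/\|A\|_F$ over their span. The result is a generalized eigenvalue problem, the DC-GEVP, of cost $O(d^2M^2+d^3)$ for a sparse basis.

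Three gaps separate that theorem from group selection. The basis must be supplied in advance. The minimizer need not be a permutation, and rounding it can fail even for an exactly symmetric covariance, as the 6-cycle example in~\cite{dc} shows. Finally, the certificate says nothing about groups outside the span. Proposition~\ref{prop:basis} below shows that no fixed basis closes these gaps, even for one signal in white noise.

We close all three. The argument has three steps. A near-optimal invariant model of a low-rank matrix can be taken to have low rank. A low-rank invariant matrix depends only on a quotient of the group with a faithful representation of small degree, and these quotients can be listed. For each of them, the labeling of the coordinates reduces to polynomially many linear assignment problems.

\subsection{Contributions}

\begin{enumerate}
\item For any Hermitian $R$ we compute, in $M^{O(r^3/\eps^3)}$ operations, a regular group $\widehat G$ with
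\[
\Delta(\widehat G,R)\le(1+\eps)\Dmin(R)+3\theta_r(R),
\]
and a lower bound on $\Dmin(R)$ that certifies this inequality (Theorem~\ref{thm:main}). The term $\theta_r(R)$, defined in~\eqref{eq:theta}, vanishes when $R$ consists of $r$ signals in white noise.

\item We deduce a relative approximation scheme for a bounded number of signals or snapshots, an additive guarantee for every covariance, and a noise bound independent of $M$ (Corollaries~\ref{cor:spiked}--\ref{cor:noise}).

\item We obtain the same guarantee over all conjugates of a prescribed permutation group with boundedly many orbits (Theorem~\ref{thm:family}).

\item We prove that, unless $\mathrm P=\mathrm{NP}$, the running time cannot be polynomial in $1/\eps$ even at rank one, and the term $\theta_r$ cannot be dropped (Theorem~\ref{thm:hard}).
\end{enumerate}

\subsection{Related Work}

\textbf{Double-commutator methods.} The problem and the commutator objective come from~\cite{dc,ad}. The treatments in~\cite{framework,unification} use the same eigenvalue relaxation. The sequential procedure of~\cite{dc} accepts only true symmetries at zero threshold, but has no approximation guarantee. Its completeness results for named families assume known coordinates.

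\textbf{Symmetry in covariance estimation.} Shah and Chandrasekaran~\cite{shah} analyze the projection~\eqref{eq:reynolds} for a known group. Graczyk et al.~\cite{graczyk} select a group by Bayesian methods. Soleymani et al.~\cite{soleymani} discover subgroups of bounded index in a known group, whereas a regular subgroup has index $(M-1)!$ in $S_M$.

\textbf{Recovering a group from an orbit.} Mixon and Vose~\cite{mixon} study how many exact generic orbits determine a finite group. Bodmann and Sabnam~\cite{bodmann} seek a regular representation from a Gram matrix through a nonconvex program, which they solve numerically. Exact symmetry can be found in polynomial time for graphs of bounded eigenvalue multiplicity~\cite{bgm} and for circulant graphs~\cite{ep}. We know of no earlier approximation scheme for the best group when no group matches exactly.

\textbf{Low-rank matching.} Grohe, Rattan, and Woeginger~\cite{grw} match two \emph{given} positive semidefinite matrices of bounded rank in polynomial time, provided one has boundedly many distinct rows. Ryner et al.~\cite{ryner} exploit low rank for the related Gromov--Wasserstein problem. The linearization in the last step of Lemma~\ref{lem:reg} is the convexity idea of~\cite{grw}, and grid search is standard for low-rank objectives~\cite{mittal}. We also use the maximal-volume principle~\cite{maxvol}. In our setting both the second matrix and its group are unknown. Moreover, the error must be small relative to the optimal residual, which may be arbitrarily small compared with $\|R\|_F$.

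\section{Mathematical Preliminaries}

Throughout, $M\ge2$, $\langle A,B\rangle=\Tr(A^*B)$, and $\|\cdot\|_2$ is the operator norm. As in~\cite{dc}, upper bounds count exact arithmetic operations, and a Hermitian eigendecomposition has cubic cost. Comparisons and square roots have unit cost.

\subsection{The Group-Averaged Double Commutator}

Let $\cA_G$ be the algebra of matrices commuting with every $P_g$, $g\in G$. It consists of the matrices that are constant on each orbit of $G$ on ordered pairs. The map $\cP_G$ averages over those orbits. It is the orthogonal projection onto $\cA_G$ and preserves positive semidefiniteness.

\begin{lemma}\label{lem:basic}
Let $R$ be Hermitian and $G\le S_M$.
\begin{enumerate}
\item[(i)] $\Delta(G,R)=\|R-\cP_G(R)\|_F$. Hence $\Delta(G,\cdot)$ is a seminorm, is at most $\|\cdot\|_F$, and is unchanged by adding a multiple of $I$.
\item[(ii)] Let $t$ be the largest distance between two entries of $R$ whose positions lie in the same $G$-orbit. Then $t/\sqrt2\le\Delta(G,R)\le Mt$.
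\item[(iii)] Let $G$ be regular, and let $A=\sum_{g\in\mathcal S}P_g$ be the Cayley adjacency matrix of a uniformly random subset $\mathcal S\subseteq G$. With $J$ the all-ones matrix,
\[
\mathbb E\|[A,R]\|_F^2=\tfrac14\|[J,R]\|_F^2+\tfrac M2\Delta(G,R)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The summand in~\eqref{eq:delta} is $\|[P_g,R]\|_F^2=\|P_gRP_g^*-R\|_F^2$. Its average is $2\|R\|_F^2-2\langle R,\cP_G(R)\rangle=2\|R-\cP_G(R)\|_F^2$.

(ii) Each of the $M^2$ entries is within $t$ of its orbit mean. Two entries at distance $t$ have squared distances to that mean summing to at least $t^2/2$.

(iii) Regularity gives $\sum_gP_g=J$, so $A=\frac12J+\frac12\sum_g\pm P_g$ with independent uniform signs. All cross terms have mean zero.
\end{proof}

\subsection{Isotypic Projectors}

For $\Gamma\le S_M$, let $E_1,E_2,\ldots$ be the orthogonal projectors onto the isotypic components of $\C^M$. There are at most $M$ of them, and they span the center of $\cA_\Gamma$. They can be computed from generators of $\Gamma$ in polynomial time. Indeed, the orbits on pairs give a basis of $\cA_\Gamma$, a linear system gives its center, and the components are the joint eigenspaces of a Hermitian basis of the center.

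\begin{lemma}\label{lem:iso}
Suppose $\Gamma$ has $c$ orbits on the coordinates and $X\in\cA_\Gamma$ has rank at most $k$. There is a sum $E$ of at most $k$ distinct isotypic projectors with $EXE=X$ and $\operatorname{rank}E\le ck^2$.
\end{lemma}

\begin{proof}
Sum those $E_i$ with $E_iX\ne0$, and let $n_i$ be the degrees of their irreducible representations. The range of $X$ contains a copy of each, so $\sum n_i\le k$. By Frobenius reciprocity, the $i$th has multiplicity at most $cn_i$ in $\C^M$. Thus $\operatorname{rank}E\le c\sum n_i^2\le ck^2$.
\end{proof}

\subsection{The Signal Part of a Covariance}

Let $R$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_M$ and orthonormal eigenvectors $v_j$. For $1\le r<M$, let $\sigma$ be the mean of $\lambda_{r+1},\ldots,\lambda_M$. As in probabilistic principal component analysis~\cite{ppca}, put
\begin{equation}\label{eq:theta}
\begin{aligned}
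L&=\sum_{j\le r}(\lambda_j-\sigma)v_jv_j^*,\\
\theta_r(R)&=\|R-\sigma I-L\|_F.
\end{aligned}
\end{equation}
The \emph{signal part} $L$ is positive semidefinite of rank at most $r$. We call $R$ \emph{$r$-spiked} if it is a multiple of $I$ plus a positive semidefinite matrix of rank at most $r$. This holds exactly when $\theta_r(R)=0$. By Lemma~\ref{lem:basic}(i), every $G$ satisfies
\begin{equation}\label{eq:transfer}
|\Delta(G,R)-\Delta(G,L)|\le\theta_r(R).
\end{equation}

\section{The Basis-Free Reduction}

\begin{theorem}[Certified Basis-Free Selection]\label{thm:main}
Let $R\in\C^{M\times M}$ be Hermitian, $1\le r<M$, and $0<\eps\le1$. A deterministic algorithm using $M^{O(r^3/\eps^3)}$ operations returns a regular subgroup $\widehat G\le S_M$ and a number $\ell$ such that
\begin{equation}\label{eq:main}
\ell\le\Dmin(R)\le\Delta(\widehat G,R)\le(1+\eps)\ell+3\theta_r(R).
\end{equation}
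The signal part $L$ of $R$ satisfies
\begin{equation}\label{eq:mainL}
\Delta(\widehat G,L)\le(1+\eps)\Dmin(L).
\end{equation}
\end{theorem}

The proof follows three lemmas.

\subsection{Reducing the Rank}

The projection of a rank-one matrix onto $\cA_G$ can have full rank. Its spectral tail is nevertheless controlled by the residual.

\begin{lemma}[Rank Reduction]\label{lem:rank}
Let $L\succeq0$ have rank at most $r$, let $G\le S_M$, and put $k=2r+\lceil4r/\eps\rceil$. There is a positive semidefinite $X\in\cA_G$ of rank at most $k$ with
\[
\|L-X\|_F^2\le(1+\eps)\Delta(G,L)^2.
\]
\end{lemma}

\begin{proof}
Put $S=\cP_G(L)$ and $\rho=\|L-S\|_F$. If $k\ge M$, take $X=S$. Otherwise let $s_1\ge\cdots\ge s_M\ge0$ be the eigenvalues of $S$. The Eckart--Young theorem gives
\[
\rho^2\ge\sum_{i>r}s_i^2\ge rs_{2r}^2.
\]
Let $\Pi\in\cA_G$ be the spectral projector of $S$ for the eigenvalues at most $s_{2r}$, and put $b=\Tr(\Pi S)$. Since $L-S$ is orthogonal to $\cA_G$, we have $\Tr(\Pi L\Pi)=b$, and the decomposition
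\[
\Pi L\Pi=\Pi S+\Pi(L-S)\Pi
\]
is orthogonal. The left side has rank at most $r$, so
\begin{align*}
b^2&\le r\|\Pi L\Pi\|_F^2\le r\bigl(\|\Pi S\|_F^2+\rho^2\bigr)\\
&\le r(s_{2r}b+\rho^2)\le\sqrt r\,\rho b+r\rho^2.
\end{align*}
It follows that $b\le2\sqrt r\,\rho$. The eigenvalues $s_{2r},\ldots,s_{k+1}$ all contribute to $b$, so $s_{k+1}\le b/(k+2-2r)$.

Let $X$ be the part of $S$ on the eigenvalues strictly greater than $s_{k+1}$. It has rank at most $k$, and it lies in $\cA_G$ because whole eigenspaces are retained. Moreover,
\[
\|S-X\|_F^2\le s_{k+1}b\le\frac{4r\rho^2}{k+2-2r}\le\eps\rho^2.
\]
Finally, $L-S$ and $S-X$ are orthogonal.
\end{proof}

\subsection{Listing the Groups}

We use the following theorem of Kov\'acs and Robinson~\cite{kr}: a finite completely reducible linear group of dimension $k$ can be generated by $\lfloor3k/2\rfloor$ elements. In particular, every finite subgroup of $U(k)$ can be generated by $2k$ elements.

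\begin{lemma}[Polynomial Catalog]\label{lem:catalog}
In $M^{O(k^3)}$ operations one can compute a list $\mathcal C_k$ of regular subgroups of $S_M$ with the following property. If $G$ is regular and $X\in\cA_G$ has rank at most $k$, then $P_0XP_0^*\in\cA_\Gamma$ for some $\Gamma\in\mathcal C_k$ and some permutation matrix $P_0$.
\end{lemma}

\begin{proof}
We may assume $k\le M$. Identify the coordinates with $G$ acting on itself by left multiplication, so that $X_{xy}=f(x^{-1}y)$. Let $N$ be the kernel of the action of $G$ on the range of $X$. Then $H=G/N$ embeds in $U(k)$. For $n\in N$ we have $P_nX=X$, whence $f(ny)=f(y)$. Thus $f$ factors through $H$.

Choose any bijection $G\to H\times\Z_{M/|H|}$ whose first component is the quotient map. It carries $X$ to a matrix invariant under the left regular action of $H\times\Z_{M/|H|}$. It therefore suffices to list multiplication tables that include, up to isomorphism, every $H\le U(k)$ of order dividing $M$, and to form these direct products.

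Enumerate all $2k$-tuples of $k\times k$ matrices whose entries have real and imaginary parts in $[-1,1]\cap(10kM^2)^{-1}\Z$. There are $(20kM^2+1)^{4k^3}=M^{O(k^3)}$ tuples. For each tuple, say that two words in $2k$ letters \emph{agree} if their values are within $2/M$ in operator norm. Build a list of words, starting from the empty word. Repeatedly append a letter to a listed word, and add the result if it agrees with no listed word. Abandon the tuple if more than $M$ words appear. Otherwise, define the product of two listed words as the listed word agreeing with their concatenation. Keep the table if it is well defined and is a group of order dividing $M$. Each tuple takes polynomial time.

Now let $h_1,\ldots,h_{2k}$ generate a group $H\le U(k)$ of order dividing $M$. Some tuple has $\|a_i-h_i\|_2\le1/(10M^2)$ for all $i$. On a word of length at most $2M$, the two evaluations differ by at most
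\[
\Bigl(1+\frac1{10M^2}\Bigr)^{2M}-1\le\frac2{5M}.
\]
If $h\ne h'$ lie in $H$, then $h^{-1}h'$ has a nontrivial $M$th root of unity as an eigenvalue. Hence $\|h-h'\|_2\ge2\sin(\pi/M)\ge4/M$. Two words of length at most $2M$ therefore agree if and only if they are equal in $H$. Listed words have length less than $M$, so this tuple produces the table of $H$.
\end{proof}

\subsection{Labeling the Coordinates}

In the next lemma the error is measured against a scale $D$ of our choosing. The cost depends neither on $D$ nor on the eigenvalues of $L$.

\begin{lemma}[Labeling]\label{lem:reg}
Suppose we are given $L\succeq0$ of rank at most $r$, the pair orbits of a group $\Gamma\le S_M$ with $c$ orbits on the coordinates, an integer $k\ge1$, and numbers $D\ge0$ and $0<\eta\le1$. In $(M/\eta)^{O(ck^2r)}$ operations one can compute a list of permutation matrices with the following property. Whenever a permutation matrix $P_0$ and a matrix $X_0\in\cA_\Gamma$ of rank at most $k$ satisfy
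\[
\rho_0:=\|P_0LP_0^*-X_0\|_F\le D,
\]
the list contains a matrix $P$ with
\[
\Delta(\Gamma,PLP^*)^2\le\rho_0^2+\eta D^2.
\]
\end{lemma}

\begin{proof}
Put $I$ on the list, which settles the cases $L=0$ and $X_0=0$. Otherwise we may assume $r=\operatorname{rank}L$. Write $L=V\Lambda V^*$, where $V^*V=I_r$ and $\Lambda=\diag(\Lambda_1,\ldots,\Lambda_r)\succ0$. Set $\gamma=\sqrt{\eta/(6r)}$. For the analysis, put
\[
U=P_0V,\qquad K=U\Lambda U^*=P_0LP_0^*.
\]
The procedure makes four choices, each from a finite set. It tries all combinations and lists one permutation for each. We follow a combination that succeeds.

\emph{Step 1: the subspace.} Choose $E$ as in Lemma~\ref{lem:iso} for $X_0$. There are at most $(M+1)^k$ possibilities. Write $E=WW^*$ with $W^*W=I_q$ and $q\le ck^2$, and define the unknown $q\times r$ matrices
\[
F=W^*U,\qquad Y=F\Lambda.
\]
Then $\|F\|_2\le1$. Since $(I-E)X_0=0$,
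\begin{equation}\label{eq:fit}
\|U\Lambda-WY\|_F=\|(I-E)(K-X_0)U\|_F\le D.
\end{equation}

\emph{Step 2: the anchors.} By enumeration, find a set $\cJ$ of $q$ rows maximizing $|\det W_\cJ|$. By Cramer's rule, the entries of $WW_\cJ^{-1}$ have modulus at most $1$. Therefore
\[
\|W_\cJ^{-1}\|_2=\|WW_\cJ^{-1}\|_2\le\sqrt{Mq}\le M.
\]
The rows of $U_\cJ$ are rows of $V$, so we can choose $U_\cJ$ from at most $M^q$ possibilities. By~\eqref{eq:fit}, the matrix $Y_0=W_\cJ^{-1}U_\cJ\Lambda$ satisfies $\|Y_0-Y\|_F\le MD$.

\emph{Step 3: the invariant model.} Let $\cN\subset\C^{q\times r}$ be a cubic grid containing a point within Frobenius distance $\gamma$ of every matrix of Frobenius norm at most $M$. We can take
\[
|\cN|\le\bigl(O(M\sqrt{qr}/\gamma)\bigr)^{2qr}=(M/\eta)^{O(qr)}.
\]
Choose a point of $Y_0+D\cN$ within $\gamma D$ of $Y$. For each $j$, project its $j$th column onto the ball of radius $\Lambda_j$ about the origin, and call the resulting matrix $\widehat Y$. That ball contains the $j$th column of $Y$. With $\widehat F=\widehat Y\Lambda^{-1}$, we therefore have
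\[
\|\widehat Y-Y\|_F\le\gamma D,\qquad\|\widehat F\|_2\le\sqrt r.
\]
Compute the positive semidefinite matrix
\[
\widehat X=\cP_\Gamma(W\widehat F\Lambda\widehat F^*W^*).
\]

The orthogonal projections $\cP_\Gamma$ and $X\mapsto EXE$ commute. Their product projects onto the space $\{X\in\cA_\Gamma:EXE=X\}$, which contains $X_0$ and $\widehat X$. The projection of $K$ onto this space is $X_1=\cP_\Gamma(WF\Lambda F^*W^*)$, so $\|K-X_1\|_F\le\rho_0$. The identity
\[
\widehat F\Lambda\widehat F^*-F\Lambda F^*=(\widehat Y-Y)\widehat F^*+F(\widehat Y-Y)^*
\]
gives $\|\widehat X-X_1\|_F\le2\sqrt r\,\gamma D$. By orthogonality,
\begin{equation}\label{eq:model}
\|K-\widehat X\|_F^2\le\rho_0^2+4r\gamma^2D^2\le2D^2.
\end{equation}

\emph{Step 4: the assignment.} Put $C=W^*\widehat XW\succeq0$, so that $\widehat X=WCW^*$. For a permutation matrix $P$, define
\[
Z(P)=C^{1/2}W^*PV\Lambda^{1/2}.
\]
This is linear in $P$, and
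\begin{equation}\label{eq:convex}
\|PLP^*-\widehat X\|_F^2=\|L\|_F^2+\|\widehat X\|_F^2-2\|Z(P)\|_F^2.
\end{equation}

We claim that $Z(P_0)=C^{1/2}F\Lambda^{1/2}$ is close to $Y$. Express the rows in an orthonormal eigenbasis of $C$, with eigenvalues $\mu_a\ge0$. Since $\sqrt{\mu_a\Lambda_j}$ lies between $\mu_a$ and $\Lambda_j$,
\begin{align*}
\|Z(P_0)-Y\|_F^2
&=\sum_{a,j}\bigl(\sqrt{\mu_a\Lambda_j}-\Lambda_j\bigr)^2|F_{aj}|^2\\
&\le\sum_{a,j}(\mu_a-\Lambda_j)^2|F_{aj}|^2\\
&=\|CF-F\Lambda\|_F^2\\
&=\|W^*(\widehat X-K)U\|_F^2\le2D^2,
\end{align*}
by~\eqref{eq:model}. Thus $\|Z(P_0)-\widehat Y\|_F\le(\sqrt2+\gamma)D\le MD$, and we can choose $\widehat Z\in\widehat Y+D\cN$ within $\gamma D$ of $Z(P_0)$.

List a permutation matrix $P$ maximizing $\operatorname{Re}\langle\widehat Z,Z(P)\rangle$. This is a linear assignment problem, solvable in $O(M^3)$ operations. Then
\begin{align*}
\|Z(P)\|_F^2
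&\ge2\operatorname{Re}\langle\widehat Z,Z(P)\rangle-\|\widehat Z\|_F^2\\
&\ge2\operatorname{Re}\langle\widehat Z,Z(P_0)\rangle-\|\widehat Z\|_F^2\\
&\ge\|Z(P_0)\|_F^2-\gamma^2D^2.
\end{align*}
Combining this with~\eqref{eq:model} and~\eqref{eq:convex} gives
\[
\|PLP^*-\widehat X\|_F^2\le\rho_0^2+(4r+2)\gamma^2D^2\le\rho_0^2+\eta D^2.
\]
Since $\widehat X\in\cA_\Gamma$, the stated bound follows. No step divides by $D$, so the case $D=0$ is included.

\emph{Complexity.} There are at most $(M+1)^kM^q|\cN|^2$ combinations, with $q\le ck^2$. Step~2 evaluates at most $M^q$ determinants. All other work is polynomial in $M$ per combination.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Compute $L$. Put $k=2r+\lceil4r/\eps\rceil$ and $\eta=\eps/(8M^2)$. Let $\mathcal T$ be the set of distances between two entries of $L$, including zero, so that $|\mathcal T|\le M^4$. For each $\Gamma\in\mathcal C_k$ and $t\in\mathcal T$, run Lemma~\ref{lem:reg} with $D=2Mt$. Each listed $P$ gives a regular group $P^*\Gamma P$, whose residual on $L$ is $\Delta(\Gamma,PLP^*)$. Return a group $\widehat G$ of least residual on $L$ among these, and
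\[
\ell=\frac{\Delta(\widehat G,L)}{1+\eps}-\theta_r(R).
\]

Let $G$ be optimal for $L$, and put $\rho=\Delta(G,L)$. By Lemma~\ref{lem:basic}(ii), some $t\in\mathcal T$ satisfies $t/\sqrt2\le\rho\le Mt$. Lemma~\ref{lem:rank} gives $X\in\cA_G$ of rank at most $k$ with
\[
\|L-X\|_F^2\le(1+\eps)\rho^2\le(2Mt)^2.
\]
Lemma~\ref{lem:catalog} gives $\Gamma\in\mathcal C_k$ and $P_0$ with $X_0=P_0XP_0^*\in\cA_\Gamma$. The hypothesis of Lemma~\ref{lem:reg} holds for this $\Gamma$ and $t$, and $\eta D^2=\eps t^2/2\le\eps\rho^2$. Hence
\[
\Delta(\widehat G,L)^2\le(1+2\eps)\rho^2\le(1+\eps)^2\rho^2,
\]
which is~\eqref{eq:mainL}. Together with~\eqref{eq:transfer}, this gives $\ell\le\rho-\theta_r(R)\le\Dmin(R)$ and
\begin{align*}
\Delta(\widehat G,R)&\le\Delta(\widehat G,L)+\theta_r(R)\\
&=(1+\eps)\ell+(2+\eps)\theta_r(R).
\end{align*}

\emph{Complexity.} Here $c=1$ and $k=O(r/\eps)$. The total is $M^{O(k^3)}(M/\eps)^{O(k^2r)}$, which is $M^{O(r^3/\eps^3)}$ because $1/\eps\le2^{1/\eps}$.
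\end{proof}

\section{Guarantees for Structured and Noisy Signals}

\begin{corollary}[Few Signals or Few Snapshots]\label{cor:spiked}
If $R$ is $r$-spiked, then
\[
\ell\le\Dmin(R)\le\Delta(\widehat G,R)\le(1+\eps)\ell.
\]
In particular, $\ell=0$ if and only if some regular subgroup of $S_M$ commutes with $R$, and in that case $\widehat G$ is one.
\end{corollary}

\begin{proof}
Here $\theta_r(R)=0$.
\end{proof}

This covers the sample covariance of any $r$ observations, whatever their distribution. The single-observation setting of~\cite{ad} is the case $r=1$.

For a general covariance, the relevant parameter is the structural capacity $\kappa=(\Tr R)^2/\Tr(R^2)$ of~\cite{framework}.

\begin{corollary}[Arbitrary Covariances]\label{cor:all}
Every $R\succeq0$ satisfies $\theta_r(R)\le\Tr R/(2\sqrt r)$. Consequently, for $R\ne0$ and $0<\alpha\le1$, one can find $\widehat G$ and $\ell$ with
\[
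\ell\le\Dmin(R)\le\Delta(\widehat G,R)\le\ell+\alpha\|R\|_F
\]
in $M^{O(\kappa^3/\alpha^9)}$ operations.
\end{corollary}

\begin{proof}
With $a=\lambda_1+\cdots+\lambda_r$,
\[
\theta_r(R)^2\le\sum_{j>r}\lambda_j^2\le\frac ar(\Tr R-a)\le\frac{(\Tr R)^2}{4r}.
\]
Take $\eps=\alpha/2$ and $r=\min(\lceil9\kappa/\alpha^2\rceil,M-1)$, noting that $\theta_{M-1}(R)=0$. Then $\eps\ell$ and $3\theta_r(R)$ are each at most $\alpha\|R\|_F/2$.
\end{proof}

\begin{corollary}[Noisy Estimates]\label{cor:noise}
Let $R_0$ be $r$-spiked, and run the algorithm on a Hermitian $R$ with $\|R-R_0\|_2\le\nu$. Then
\[
\Delta(\widehat G,R_0)\le(1+\eps)\Dmin(R_0)+9\sqrt r\,\nu.
\]
\end{corollary}

\begin{proof}
Write $R_0=\sigma_0I+L_0$ with $L_0\succeq0$ of rank at most $r$. By Weyl's inequality, $\lambda_{r+1},\ldots,\lambda_M$ and their mean $\sigma$ are within $\nu$ of $\sigma_0$. These are the eigenvalues of $R-L$. Hence
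\[
L-L_0=(R-R_0)-(R-L-\sigma_0I)
\]
has operator norm at most $2\nu$. Its rank is at most $2r$, so $\|L-L_0\|_F\le3\sqrt r\,\nu$. Apply Lemma~\ref{lem:basic}(i) to both sides of~\eqref{eq:mainL}, and use $2+\eps\le3$.
\end{proof}

\begin{theorem}[Prescribed Group, Unknown Coordinates]\label{thm:family}
Let $\Gamma\le S_M$ have $c$ orbits and be given by polynomially many generators. Define $\Dmin$ as the minimum over all conjugates of $\Gamma$ in $S_M$. Then a conjugate $\widehat G$ and a number $\ell$ satisfying~\eqref{eq:main} and~\eqref{eq:mainL} can be found in $(M/\eps)^{O(cr^3/\eps^2)}$ operations.
\end{theorem}

\begin{proof}
Replace $\mathcal C_k$ by $\{\Gamma\}$ in the proof of Theorem~\ref{thm:main}. An optimal group has the form $G=P_0^*\Gamma P_0$. Thus $P_0XP_0^*\in\cA_\Gamma$ holds without Lemma~\ref{lem:catalog}, which was the only lemma in that proof to require regularity. The cost is that of at most $M^4$ calls to Lemma~\ref{lem:reg}.
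\end{proof}

Four of the five named families in~\cite{dc} are transitive: cyclic groups, dihedral groups, wreath products, and iterated wreath products. For these, $c=1$. For the fifth, a direct product of symmetric groups, $c$ is the number of blocks.

\section{Complexity Analysis}

\subsection{Comparison to the DC-GEVP}

\begin{table}[t]
\centering
\caption{Scope and cost of group selection methods}
\label{tab}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method}&\textbf{Certificate covers}&\textbf{Operations}\\
\midrule
Enumeration&regular groups&$\ge(M-2)!$\\
DC-GEVP&span of the basis&$O(d^2M^2+d^3)$\\
Theorem~\ref{thm:family}&conjugates of $\Gamma$&$(M/\eps)^{O(cr^3/\eps^2)}$\\
Theorem~\ref{thm:main}&regular groups&$M^{O(r^3/\eps^3)}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the methods. The scope of the DC-GEVP cannot be extended to all groups by enlarging its basis. A small basis misses exact symmetries, while a large one returns the certificate zero whether or not a symmetry exists.

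\begin{proposition}[No Fixed Basis Suffices]\label{prop:basis}
Let $M\ge13$ be prime, and let $\mathcal B\subseteq\C^{M\times M}$ be a subspace of dimension $d$.
\begin{enumerate}
\item[(i)] If $d\ge2M-1$, the DC-GEVP on $\mathcal B$ has minimum eigenvalue zero for every $R=I+xx^*$.
\item[(ii)] If $d\le2M-2$, some $R=I+xx^*$ has $\Dmin(R)=0$ but commutes with no nonidentity permutation matrix in $\mathcal B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The commutant of $xx^*$ has codimension at most $2M-2$, so it meets $\mathcal B$ nontrivially.

(ii) Some $d$ entries determine a member of $\mathcal B$, so $\mathcal B$ contains at most $2^d$ zero-one matrices. There are $(M-2)!>2^{2M-2}$ regular subgroups, and any two intersect trivially. One of them, $G$, therefore has no nonidentity element in $\mathcal B$. Number the coordinates along a generator of $G$ and take $x_j=e^{2\pi ij/M}$. A permutation commutes with $xx^*$ exactly when it preserves all differences modulo $M$, that is, when it belongs to $G$.
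\end{proof}

\subsection{Both Losses Are Necessary}

The next theorem concerns Turing machines and matrices whose entries have rational real and imaginary parts.

\begin{theorem}[Hardness]\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$, and consider the task of finding a regular $G$ with $\Delta(G,R)\le(1+\eps)\Dmin(R)$.
\begin{enumerate}
\item[(i)] It cannot be done in time polynomial in the input length and $1/\eps$, even when $R\succeq0$ has rank one. In particular, exact selection for one snapshot is not possible in polynomial time.
\item[(ii)] For some fixed $\eps>0$, it cannot be done in polynomial time for all $R\succeq0$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:cut} and~\ref{app:tsp}.

\section{Algorithm}

\begin{algorithm}[t]
\caption{Basis-Free Group Selection}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Hermitian $R$, rank parameter $r$, accuracy $\eps$
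\ENSURE Regular group $\widehat G$, lower bound $\ell$
\STATE Compute $L$ and $\theta_r(R)$ by~\eqref{eq:theta}
\STATE $k\leftarrow2r+\lceil4r/\eps\rceil$; \ $\eta\leftarrow\eps/(8M^2)$
\FOR{each $\Gamma\in\mathcal C_k$ and each distance $t$ between two entries of $L$}
\STATE Run Lemma~\ref{lem:reg} with $D=2Mt$
\STATE Record $P^*\Gamma P$ for every listed $P$
\ENDFOR
\STATE $\widehat G\leftarrow$ a recorded group minimizing $\Delta(\cdot,L)$
\RETURN $\widehat G$, \ $\ell=\Delta(\widehat G,L)/(1+\eps)-\theta_r(R)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the steps. The catalog depends only on $M$ and $k$, so it can be computed in advance. Every candidate is a conjugate of a verified group. All generators are thus selected together, with no deflation and no acceptance threshold. Arbitrary choices of eigenvectors and of tie-breaking do not affect the guarantee.

\section{Discussion}

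\subsection{Scope of the Guarantee}

Three of the open problems in~\cite{dc} concern basis design, robustness to noise, and joint selection of generators. They are posed there for the sequential eigenvalue procedure. For spiked covariances, Theorem~\ref{thm:main} and Corollary~\ref{cor:noise} meet the underlying goals by a different method.

The guarantee concerns the residual. It does not identify a unique group, since nonisomorphic groups can leave the same covariance invariant. The exponent is large, and we do not analyze finite-precision arithmetic. When a suitable basis is known, the DC-GEVP remains much faster.

\subsection{Open Problems}

\begin{itemize}
\item[(O1)] \textbf{An absolute exponent.} Can the cost in Theorem~\ref{thm:main} be reduced to $f(r,\eps)M^{O(1)}$? Theorem~\ref{thm:hard} does not exclude this.
\item[(O2)] \textbf{Flat spectra.} For fixed $\alpha$, is additive error $\alpha\|R\|_F$ attainable in polynomial time with no bound on $\kappa$? Theorem~\ref{thm:hard}(ii) concerns relative error only.
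\end{itemize}

\section{Conclusion}

For a bounded number of signals or snapshots, group selection over all regular subgroups of $S_M$ has a deterministic polynomial-time approximation scheme with a global certificate. The same algorithm applies to every covariance, with an additive term governed by the spectrum. It needs no generator basis and no knowledge of the group or its coordinates. Unless $\mathrm P=\mathrm{NP}$, exact optimization is intractable already at rank one, and the additive term cannot be removed in general.

\appendix
\titleformat{\section}{\normalfont\large\scshape\centering}{Appendix~\thesection.}{0.5em}{}

\section{Hardness for one snapshot}\label{app:cut}

We prove Theorem~\ref{thm:hard}(i). Maximum cut in simple graphs is NP-hard~\cite{gjs}. Subdividing every edge twice increases the maximum cut by twice the number of edges. We may therefore assume that the input graph, on vertices $1,\ldots,n$, has no cycle of length $3$ or $4$.

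\emph{Construction.} Put $B=4n^4+1$ and
\[
z_a=a+a^2B+a^3B^2+a^4B^3\qquad(1\le a\le n).
\]
Consider a sum of four of these numbers, with repetition allowed. Its digits in base $B$ are the first four power sums of the indices. By Newton's identities, the sum determines the multiset of indices. Choose a prime $p$ with $4z_n<p<8z_n$, so that the same holds modulo $p$.

Define $\phi:\Z_p\to\C$ by $\phi(2z_a)=1$ for each vertex $a$, by $\phi(z_a+z_b)=i$ for each edge $ab$, and by $\phi=0$ elsewhere. Index $M=2p$ coordinates by $(x,y)\in\Z_p\times\Z_2$, and put
\begin{gather*}
u(x,y)=e^{2\pi ix/p},\qquad w(x,y)=(-1)^y\phi(x),\\
T=12p^2,\qquad v=Tu+w,\qquad R=vv^*.
\end{gather*}
Since $\|w\|^2\le\|u\|^2=2p$,
\begin{equation}\label{eq:pert}
\|R-T^2uu^*\|_F\le6Tp=72p^3.
\end{equation}

\emph{Admissible groups.} Call a regular group \emph{admissible} if it commutes with $uu^*$. By~\eqref{eq:pert}, an admissible group has residual at most $72p^3$ on $R$. Distinct entries of $uu^*$ are at distance at least $4/p$. By Lemma~\ref{lem:basic}(ii), any other group has residual at least $2T^2/p-72p^3=216p^3$.

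Each element of an admissible group preserves differences of first coordinates, and so adds a constant to $x$. This defines a homomorphism onto $\Z_p$ with kernel of order $2$. The generator of the kernel is central and has no fixed point, so it is $(x,y)\mapsto(x,y+1)$. An element of order $p$ has an orbit of the form $\{(x,\beta(x)):x\in\Z_p\}$. The relabeling $(x,y)\mapsto(x,y+\beta(x))$ therefore turns the group into the translation group of $\Z_p\times\Z_2$. Conversely, every $\beta:\Z_p\to\Z_2$ gives an admissible group in this way.

The relabeling fixes $u$ and replaces $\phi$ by $f=(-1)^\beta\phi$. The signs $s_a=f(2z_a)$ define a cut, whose size we denote by $\operatorname{cut}(\beta)$.

\emph{The residual.} The commutant of the translation group consists of the matrices diagonal in the orthonormal basis of characters $\chi$. After relabeling,
\[
\Delta(G,R)^2=\|v\|^4-\sum_\chi|\langle\chi,v\rangle|^4.
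\]
The vector $u$ is a multiple of a character trivial on $\Z_2$, whereas $w$ involves only characters nontrivial on $\Z_2$. Parseval's identity gives
\[
\sum_\chi|\langle\chi,v\rangle|^4=T^4M^2+\frac4p\sum_{z\in\Z_p}|(f*f)(z)|^2,
\]
where $(f*f)(z)=\sum_xf(x)f(z-x)$.

If $z$ is the sum of at most one unordered pair of points in the support of $f$, then $|(f*f)(z)|$ does not depend on $\beta$. Two different pairs correspond to two ways of splitting a multiset of four vertices into edges and doubled vertices. Four distinct vertices would require a $4$-cycle, and a multiset $\{a,a,b,c\}$ with three distinct vertices would require a triangle. A multiset containing a vertex three or four times has at most one splitting. The only remaining case is $\{a,a,b,b\}$ with $ab$ an edge. There
\[
(f*f)(2z_a+2z_b)=2s_as_b-1,
\]
whose square is $9$ if the edge is cut and $1$ otherwise. Consequently
\[
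\Delta(G,R)^2=C_0-\frac{32}p\operatorname{cut}(\beta),
\]
with $C_0$ independent of the admissible group.

\emph{The gap.} The optimal groups are exactly the admissible groups that give maximum cuts. Every other regular group has residual exceeding $\Dmin(R)$ by at least
\[
\frac{32/p}{2\cdot72p^3}=\frac2{9p^4}.
\]
Round $v$ to a vector $v'$ with $O(\log p)$ bits per entry so that $\|vv^*-v'v'^*\|_F\le1/(20p^4)$, and take $\eps=1/(1000p^7)$. By Lemma~\ref{lem:basic}(i), a $(1+\eps)$-approximate group for $v'v'^*$ satisfies
\[
\Delta(G,R)-\Dmin(R)\le\frac1{10p^4}+73p^3\eps<\frac2{9p^4}.
\]
It therefore yields a maximum cut. Both $p$ and $1/\eps$ are polynomial in $n$. \qed

\section{Hardness for unrestricted rank}\label{app:tsp}

We prove Theorem~\ref{thm:hard}(ii) by a quantitative variant of the folklore reduction from Hamiltonian paths to graph matching (see~\cite{grw}). We use the following result~\cite{py,almss}. For some constant $\eps_0>0$, it is NP-hard to approximate the traveling salesman problem with distances $1$ and $2$ within $1+\eps_0$, even when the pairs at distance $1$ form a graph of bounded degree.

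Let that graph have $n$ vertices and $m=O(n)$ edges, and let $\mu$ be the least number of vertex-disjoint paths covering its vertices. Every tour has length at least $n+\mu-1\ge n$. A cover by $j$ paths gives a tour of length at most $n+j$.

Choose a prime $M\in[n^3,2n^3]$ and add a disjoint path on $M-n$ vertices. The new graph has $e=M+h$ edges, where $h=m-n-1$ and $|h|=O(n)$. Let $R\succeq0$ be its adjacency matrix plus $MI$.

A regular group $G$ is cyclic and so labels the vertices by $\Z_M$. Let $N_s$ count the edges whose labels differ by $\pm s$, for $1\le s\le(M-1)/2$. By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:tsp}
\Delta(G,R)^2=2e-\frac2M\sum_sN_s^2.
\end{equation}
Write $\max_sN_s=M-b$. The edges counted by a largest $N_s$ lie on a cycle through all $M$ vertices. The graph is disconnected, so they form a cover by $b$ paths. In particular, $G$ yields a cover of the original graph by fewer than $b$ paths.

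Conversely, numbering the vertices along an optimal cover and then along the added path gives $N_1\ge M-\mu-1$. Hence
\begin{equation}\label{eq:tspup}
\Dmin(R)^2\le2h+4(\mu+1)=O(n).
\end{equation}

Suppose $G$ is $(1+\eps)$-approximate, with $\eps\le1$. From $\sum_sN_s^2\le(M-b)e$ and~\eqref{eq:tsp} we obtain $\Delta(G,R)^2\ge2eb/M\ge b$, so $b=O(n)$. Next, $\sum_sN_s^2\le(M-b)^2+(h+b)^2$ gives
\begin{align*}
\Delta(G,R)^2&\ge2h+4b-\frac2M\bigl(b^2+(h+b)^2\bigr)\\
&\ge2h+4b-O(1).
\end{align*}
Comparing with~\eqref{eq:tspup}, we find $b\le\mu+O(\eps n+1)$. The resulting tour is within a factor $1+O(\eps+1/n)$ of optimal. For a sufficiently small constant $\eps$ and all large $n$, this factor is below $1+\eps_0$. Instances of bounded size can be solved exhaustively. \qed

\begin{thebibliography}{99}
\small

\bibitem{dc} M.~A. Thornton, ``Polynomial-time optimal group selection via the double-commutator eigenvalue problem,'' arXiv:2605.00834, 2026.

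\bibitem{ad} M.~A. Thornton, ``Algebraic diversity: Group-theoretic spectral estimation from single observations,'' arXiv:2604.03634, 2026.

\bibitem{framework} M.~A. Thornton, ``Algebraic diversity: Principles of a group-theoretic approach to signal processing,'' arXiv:2604.19983, 2026.

\bibitem{unification} M.~A. Thornton, ``Unification of signal transform theory,'' arXiv:2605.11589, 2026.

\bibitem{shah} P.~Shah and V.~Chandrasekaran, ``Group symmetry and covariance regularization,'' \emph{Electron. J. Statist.}, vol.~6, 2012.

\bibitem{graczyk} P.~Graczyk, H.~Ishi, B.~Ko{\l}odziejek, and H.~Massam, ``Model selection in the space of Gaussian models invariant by symmetry,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{soleymani} A.~Soleymani, B.~Tahmasebi, P.~Jaillet, and S.~Jegelka, ``Efficient learning and symmetry discovery under exact invariances,'' arXiv:2609.07031, 2026.

\bibitem{mixon} D.~G. Mixon and B.~Vose, ``Recovering a group from few orbits,'' arXiv:2411.17434, 2024.

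\bibitem{bodmann} B.~G. Bodmann and R.~Sabnam, ``Single-orbit recovery of groups via an optimization principle,'' arXiv:2609.28301, 2026.

\bibitem{bgm} L.~Babai, D.~Yu. Grigoryev, and D.~M. Mount, ``Isomorphism of graphs with bounded eigenvalue multiplicity,'' in \emph{Proc. STOC}, 1982.

\bibitem{ep} S.~Evdokimov and I.~Ponomarenko, ``Circulant graphs: Recognizing and isomorphism testing in polynomial time,'' \emph{St. Petersburg Math. J.}, vol.~15, 2004.

\bibitem{grw} M.~Grohe, G.~Rattan, and G.~J. Woeginger, ``Graph similarity and approximate isomorphism,'' arXiv:1802.08509, 2018.

\bibitem{ryner} M.~Ryner, J.~Kronqvist, and J.~Karlsson, ``Globally solving the Gromov--Wasserstein problem for point clouds in low dimensional Euclidean spaces,'' arXiv:2307.09057, 2023.

\bibitem{mittal} S.~Mittal and A.~S. Schulz, ``An FPTAS for optimizing a class of low-rank functions over a polytope,'' \emph{Math. Program.}, vol.~141, 2013.

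\bibitem{maxvol} S.~A. Goreinov and E.~E. Tyrtyshnikov, ``The maximal-volume concept in approximation by low-rank matrices,'' \emph{Contemp. Math.}, vol.~280, 2001.

\bibitem{ppca} M.~E. Tipping and C.~M. Bishop, ``Probabilistic principal component analysis,'' \emph{J. Roy. Statist. Soc. B}, vol.~61, 1999.

\bibitem{kr} L.~G. Kov\'acs and G.~R. Robinson, ``Generating finite completely reducible linear groups,'' \emph{Proc. Amer. Math. Soc.}, vol.~112, pp.~357--364, 1991.

\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``The traveling salesman problem with distances one and two,'' \emph{Math. Oper. Res.}, vol.~18, pp.~1--11, 1993.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.

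\end{thebibliography}

\end{document}
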